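# Minimax Neyman-Pearson Classification for High-Dimensional Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman-Pearson (NP) classification holds the type I error below a level $\alpha$ and makes the type II error as small as possible. Zhao, Feng, Wang and Tong (2016) proved NP oracle inequalities for sparse nonparametric Naive Bayes models. We determine the optimal rate for these models. Suppose that $s$ of the $d$ features are informative, their densities are $\beta$-smooth, and the margin assumption holds with order $\gamma\le1$. The restriction $\gamma\le1$ is automatic when $\beta\ge1$. Given $m$ observations from class 0 and $n$ from class 1, and $s>\lceil\beta\rceil$, the minimax excess type II error has order
$$
m^{-1/2}+\Big\{s\,(n\wedge m)^{-\frac{2\beta}{2\beta+1}}+\frac{s\log(ed/s)}{n\wedge m}\Big\}^{\frac{1+\gamma}{2}},
$$
truncated at one. The upper and lower bounds agree up to constants. The rate is attained by a plug-in classifier that knows neither $s$ nor $\gamma$. No detection condition, minimal signal strength or bound on the density ratio is needed.

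## 1 Introduction

In medical screening and fraud detection, a classifier is often trained on many features and few observations, and one of its two possible mistakes is far more costly than the other. We begin with some notation. A feature vector $X\in[-1,1]^d$ has law $P_0$ with density $q$ in class 0, and law $P_1$ with density $p$ in class 1. A classifier $\phi$ takes values in $\{0,1\}$. Its type I error is $R_0(\phi)=P_0(\phi=1)$ and its type II error is $R_1(\phi)=P_1(\phi=0)$. We observe independent i.i.d. samples, of size $n$ from $P_1$ and of size $m$ from $P_0$.

### 1.1 The NP paradigm and its oracle inequalities

The NP oracle $\phi^*$ minimizes $R_1$ subject to $R_0\le\alpha$. Write $r=p/q$, and let $C_\alpha$ be a $(1-\alpha)$-quantile of $r(X)$ under $P_0$. When $P_0(r=C_\alpha)=0$, the Neyman-Pearson Lemma gives $\phi^*=\mathbb 1\{r\ge C_\alpha\}$.

Early work used empirical risk minimization and allowed the type I error to exceed $\alpha$ slightly (Cannon et al., 2002; Scott and Nowak, 2005). Rigollet and Tong (2011) asked instead that, with high probability, a learned classifier $\hat\phi$ satisfy two *NP oracle inequalities*:

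- (I) $R_0(\hat\phi)\le\alpha$;
- (II) $R_1(\hat\phi)-R_1(\phi^*)$ is bounded by an explicit quantity that vanishes as the samples grow.

### 1.2 Plug-in classifiers and their rates

Tong (2013) proved these inequalities for a plug-in rule in low dimensions. Zhao et al. (2016) treated high-dimensional Naive Bayes models with $s$ informative features, $\beta$-smooth marginals and a margin assumption of order $\gamma$. With $N\asymp n\wedge m$, their main theorem bounds the excess type II error by a multiple of
$$
m^{-\left(\frac14\wedge\frac{1+\gamma}{4\underline\gamma}\right)}+s^{1+\gamma}\Big(\frac{\log N}{N}\Big)^{\frac{\beta(1+\gamma)}{2\beta+1}}. \tag{1.1}
$$
The theorem also requires the following.

- (a) A *detection condition*: $P_0(C_\alpha\le r\le C_\alpha+t)\ge M_1t^{\underline\gamma}$ for small $t$.
- (b) A Kolmogorov distance of at least $D$ between the two marginals of every informative feature, with $N\gtrsim D^{-2}\log d$.
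- (c) A constant bound on $\|r\|_\infty$.
- (d) The inequality $s\le N^{\beta/(2\beta+2)}$, and a continuous distribution for the estimated ratio.

Conditions (b) and (c) together force $s$ to stay bounded (Appendix C). The case of many weak features is therefore excluded.

Later work has refined the threshold and studied other models. Tong, Feng and Li (2018) identified the best order statistic for (I). Tong et al. (2020) analysed sparse linear discriminant analysis under a conditional form of (a). For log-linear ratios, Givens, Liu and Reeve (2023) doubled the exponent of $m$ in (1.1), again assuming (a). Kalan and Kpotufe (2024) found distribution-free minimax rates relative to a fixed VC class. To our knowledge, (1.1) remains the best bound for the nonparametric Naive Bayes model, and no lower bound is available.

Results outside the NP paradigm suggest what may be possible. The minimax squared error in sparse additive regression is of order $sN^{-2\beta/(2\beta+1)}+s\log(d/s)/N$ (Raskutti, Wainwright and Yu, 2012). The general conversion of a squared $L_2$ error into an excess risk raises it to the power $(1+\gamma)/(2+\gamma)$ (Audibert and Tsybakov, 2007). The same power appears in sparse logistic regression (Abramovich and Grinshtein, 2019). The better power $(1+\gamma)/2$ is known under pointwise error control in fixed dimension (Audibert and Tsybakov, 2007), and, with $\gamma=1$, in sparse Gaussian discriminant analysis (Cai and Zhang, 2019).

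### 1.3 Contribution

We prove NP oracle inequalities without any of (a)–(d), and show that they are optimal. Compared with (1.1), the first term becomes $m^{-1/2}$, the factor $s^{1+\gamma}$ becomes its square root, and the factor $\log N$ disappears. Features too weak to be detected contribute a further term, which cannot be avoided.

For example, take $n=m$, $\beta=2$ and $\gamma=1$. Then (1.1) is at best $n^{-1/4}+s^2(\log n/n)^{4/5}$. The optimal rate is
$$
n^{-1/2}+s\,n^{-4/5}+s\log(ed/s)/n,
$$
and our bound drops the last term when all informative features are detectable.

The main new tool is a decoupling inequality, Proposition 2.3. It shows that the biases of the $s$ marginal estimates add up like independent errors even within the thin region around the oracle boundary.

Section 2 constructs the classifier and states its oracle inequalities. Section 3 gives the lower bound, and Section 4 discusses what remains open. All proofs are in the appendices.

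## 2 Methods

We first fix the model and describe the procedure. We then study its threshold, its score and its screening step, and combine the results in Theorem 2.1.

### 2.1 Notations and definitions

Let $k$ be the largest integer strictly below $\beta$. For a function $g$ on $[-1,1]$, put
$$
\|g\|_\Sigma=\max\Big\{\max_{0\le l\le k}\|g^{(l)}\|_\infty,\ \sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{\beta-k}}\Big\}.
$$

**Assumption 1 (sparse Naive Bayes model).** We have $p(x)=\prod_jp_j(x_j)$ and $q(x)=\prod_jq_j(x_j)$, and all marginal densities are at most $L$. The set $\mathcal A=\{j:p_j\ne q_j\}$ has at most $s$ elements. For $j\in\mathcal A$, we have $p_j,q_j\ge\mu>0$ and $\|p_j\|_\Sigma,\|q_j\|_\Sigma\le L$.

**Assumption 2 (margin assumption).** For some $\gamma>0$ and all $t\ge0$, $P_0(|r-C_\alpha|\le t)\le M_0t^\gamma$.

Denote by $\mathcal P(s,d)$ the class of pairs $(p,q)$ satisfying both assumptions, where $1\le s\le d$. The letters $c,C$ stand for positive constants that may change from line to line. They depend only on $\alpha,\beta,\gamma,L,\mu,M_0$ and the tuning constant $\kappa$ below. We write $\mathbb E_0$ for integration under $P_0$, and $\mathbb P,\mathbb E$ for probability and expectation over the training data.

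Set $f_j=\log(p_j/q_j)$ for $j\in\mathcal A$ and $f_j=0$ otherwise. Let
$$
f(x)=\sum_jf_j(x_j)-\log C_\alpha,\qquad\text{so that}\qquad \phi^*=\mathbb 1\{f\ge0\}.
$$
Markov's inequality gives $C_\alpha\le1/\alpha$. Hence $|f|\le t\le1$ implies $|r-C_\alpha|\le2t/\alpha$, and
$$
P_0(|f|\le t)\le Ct^\gamma\qquad\text{for all }t>0. \tag{2.1}
$$
The same bound holds with $\gamma'=\gamma\wedge1$ in place of $\gamma$. If $\beta\ge1$, then necessarily $\gamma\le1$ (Lemma A.1).

### 2.2 The plug-in procedure

Assume $n\wedge m\ge3$, fix a tolerance $\delta\in(0,1)$, and put
$$
N=\lfloor(n\wedge m)/3\rfloor,\qquad \ell=\log(4/\delta).
$$
We split the samples as in Zhao et al. (2016). Take disjoint subsamples $\mathcal S^1_1,\mathcal S^1_2$ from class 1 and $\mathcal S^0_1,\mathcal S^0_2$ from class 0, each of size $N$. The remaining class 0 observations form $\mathcal S^0_3$, of size $m_3\ge m/3$.

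The *dyadic intervals* are $[-1,1]$ and those obtained from it by repeated bisection. Let $h$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $(\ell/N)^{1/(2\beta+1)}$. Call the dyadic intervals of length $h$ *bins*, and put
$$
b=h^\beta,\qquad\sigma=\sqrt s\,b.
$$
When $\ell\le N$,
$$
b^2\le(\ell/N)^{\frac{2\beta}{2\beta+1}},\qquad \frac{\ell}{Nh}\le Cb^2. \tag{2.2}
$$

Let $\Pi$ be the orthogonal projection in $L_2[-1,1]$ onto the functions that are polynomials of degree at most $k$ on each bin. Its kernel $\Pi(x,y)$ vanishes unless $x$ and $y$ share a bin, and the Legendre expansion gives $|\Pi(x,y)|\le(k+1)^2/h$. Consequently
$$
\|\Pi g\|_\infty\le C\|g\|_\infty,\qquad\|\Pi g-g\|_\infty\le C\|g\|_\Sigma\,b. \tag{2.3}
$$
From class 1 observations $U_1,\dots,U_N$, define
$$
\tilde p_j(x)=\frac1N\sum_{i=1}^N\Pi(x,U_{i,j}),\qquad\hat p_j(x)=[\tilde p_j(x)],
$$
where $[y]$ is the point of $[\mu/2,2L]$ nearest to $y$. Define $\tilde q_j,\hat q_j$ in the same way from class 0 observations.

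**Definition 2.1 (the classifier $\hat\phi$).**

*Step 1.1.* Compute $\hat\Delta_j=\|\hat p_j-\hat q_j\|_2$ from $\mathcal S^1_1$ and $\mathcal S^0_1$, and sort these as $\hat\Delta_{(1)}\ge\dots\ge\hat\Delta_{(d)}$. Put
$$
\lambda_i=\kappa\Big\{b^2+\frac{\log(ed/i)}N\Big\}^{1/2},\qquad\hat s=\max\{i:\hat\Delta_{(i)}\ge\lambda_i\},
$$
with $\max\emptyset=0$. Let $\widehat{\mathcal A}$ contain the $\hat s$ top-ranked features.

*Step 1.2.* Recompute $\hat p_j,\hat q_j$ from $\mathcal S^1_2$ and $\mathcal S^0_2$. Set $\hat f_j=\log(\hat p_j/\hat q_j)$ and $\hat f(x)=\sum_{j\in\widehat{\mathcal A}}\hat f_j(x_j)$.

*Step 2.* Write $x\succ x'$ if $\hat f(x)>\hat f(x')$, or if these values are equal and $x_1>x_1'$. Let
$$
\zeta=\sqrt{\ell/(2m_3)},\qquad i^*=\lfloor m_3(\alpha-\zeta)\rfloor.
$$
If $i^*<1$, set $\hat\phi\equiv0$. Otherwise let $V^*$ be the $i^*$-th largest point of $\mathcal S^0_3$ in this order, and set $\hat\phi(x)=\mathbb 1\{x\succ V^*\}$.

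The decreasing cutoffs in Step 1.1 follow the idea of false discovery rate thresholding (Abramovich et al., 2006). The order statistic threshold comes from Zhao et al. (2016). A correction of order $\zeta$ is also used by Givens et al. (2023).

### 2.3 Threshold estimate

**Proposition 2.1.** *For any score $\hat f$ independent of $\mathcal S^0_3$, with probability at least $1-\delta/2$,*
$$
\alpha-C\sqrt{\ell/m}\le R_0(\hat\phi)\le\alpha.
$$

We measure an error $Z$ in the score by
$$
\Gamma(Z)=\mathbb E_0\Big[|Z|\,\mathbb 1\{|f|\le2|Z|\}+e^{4|Z|}\,\mathbb 1\{|Z|>1\}\Big].
$$

**Proposition 2.2.** *Let $Z$ be a bounded measurable function and let $\tau\in\mathbb R$. Suppose that $\mathbb 1\{f+Z>\tau\}\le\phi\le\mathbb 1\{f+Z\ge\tau\}$ and $R_0(\phi)\le\alpha$. Then*
$$
R_1(\phi)-R_1(\phi^*)\le C\{\alpha-R_0(\phi)+\Gamma(Z)\}.
$$

The bound does not involve $\tau$. The threshold therefore need not be estimated consistently, which is why no detection condition appears. Rates under a margin assumption alone are also known for the related problem of size-constrained set-valued classification (Chzhen, Denis and Hebiri, 2021).

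### 2.4 Density ratio estimate

The bias of $\hat f$ has up to $s$ terms, each of size $b$. Its supremum can be of order $sb$, whereas its fluctuations under $P_0$ are at most of order $\sigma=\sqrt s\,b$. The functional $\Gamma$ concentrates on the rare event that $f$ is near zero, and on that event the features are no longer independent. Taking the smaller of the margin bound and Hoeffding's bound would lose a logarithm. The next result allows us to multiply them.

**Proposition 2.3 (decoupling at the oracle boundary).** *Let $(p,q)\in\mathcal P(s,d)$. Let $\epsilon(x)=\sum_{j\in\mathcal A}\epsilon_j(x_j)$, where $\|\epsilon_j\|_\infty\le b$ and $\int_B\epsilon_jq_j=0$ for every bin $B$. Then, for all $t\ge\sigma$ and $u\ge0$,*
$$
P_0\big(|f|\le t,\ |\epsilon|\ge u\sigma\big)\le C\,t^\gamma e^{-cu^2}.
$$

This leads to an error bound for any fixed set of selected features.

**Proposition 2.4 (error of the score).** *Let $(p,q)\in\mathcal P(s,d)$, $\ell\le N$ and $\sigma\le1$. Fix a set $\mathcal J$ with $|\mathcal J|\le2s$, and suppose that*
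$$
\omega^2=\sum_{j\in\mathcal A\setminus\mathcal J}\|p_j-q_j\|_2^2\le1.
$$
*There is a number $z$ such that, with probability at least $1-\delta/4$,*
$$
\Gamma\Big(\sum_{j\in\mathcal J}\hat f_j-f-z\Big)\le C\big(\sigma^{1+\gamma}+\omega^{1+\gamma'}\big).
$$

### 2.5 Screening and NP oracle inequalities

Exact recovery of $\mathcal A$ is impossible without a condition on signal strength, and Proposition 2.4 does not require it. Let
$$
s_0=\#\{j\in\mathcal A:\|p_j-q_j\|_2<2\lambda_1\}\le s
$$
be the number of *weak* features. We read $s_0\log(ed/s_0)$ as zero when $s_0=0$.

**Proposition 2.5 (screening).** *There is $\kappa_0=\kappa_0(\beta,L)$ with the following property. If Assumption 1 holds, $\ell\le N$ and $\kappa\ge\kappa_0$, then with probability at least $1-\delta/4$,*
$$
|\widehat{\mathcal A}|\le2s\qquad\text{and}\qquad\sum_{j\in\mathcal A\setminus\widehat{\mathcal A}}\|p_j-q_j\|_2^2\le Cs_0\Big\{b^2+\frac{\log(ed/s_0)}N\Big\}.
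$$

We can now state the main result.

**Theorem 2.1 (NP oracle inequalities).** *Let $(p,q)\in\mathcal P(s,d)$ and $\kappa\ge\kappa_0$, and put $\rho=(\ell/N)^{2\beta/(2\beta+1)}$. With probability at least $1-\delta$,*
$$
\begin{aligned}
\text{(I)}\quad&R_0(\hat\phi)\le\alpha,\\
\text{(II)}\quad&R_1(\hat\phi)-R_1(\phi^*)\le C\bigg[\sqrt{\frac\ell m}+(s\rho)^{\frac{1+\gamma}2}+\Big\{s_0\rho+\frac{s_0\log(ed/s_0)}N\Big\}^{\frac{1+\gamma'}2}\bigg].
\end{aligned}
$$
*In particular, if $\gamma\le1$, the bound in (II) is at most*
$$
C\bigg[\sqrt{\frac\ell m}+\Big\{s\Big(\frac\ell N\Big)^{\frac{2\beta}{2\beta+1}}+\frac{s\log(ed/s)}N\Big\}^{\frac{1+\gamma}2}\bigg].
$$

The three terms in (II) are the costs of enforcing the type I constraint, estimating the marginals, and missing weak features. Under condition (b) of Section 1.2, every informative feature has $\|p_j-q_j\|_2\ge D$. The third term then vanishes as soon as $2\lambda_1\le D$, and the other two improve on (1.1) for every $\gamma>0$. Appendix C makes the comparison under the exact conditions of Zhao et al. (2016).

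## 3 Minimax optimality

Define
$$
\Psi=1\wedge\bigg[m^{-1/2}+\Big\{sN^{-\frac{2\beta}{2\beta+1}}+\frac{s\log(ed/s)}N\Big\}^{\frac{1+\gamma}2}\bigg].
$$

**Theorem 3.1 (lower bound).** *Let $\gamma\le1$, $\mu<1/2<L$ and $\lceil\beta\rceil<s\le d$. Suppose that $M_0$ exceeds a constant depending only on $\alpha,\beta,\gamma,L,\mu$. For every procedure $\tilde\phi$, possibly randomized, there is $(p,q)\in\mathcal P(s,d)$ such that*
$$
\mathbb P\big\{R_0(\tilde\phi)>\alpha\ \text{ or }\ R_1(\tilde\phi)-R_1(\phi^*)\ge c\Psi\big\}\ge\tfrac14.
$$

Under these conditions and for fixed $\delta<1/4$, Theorems 2.1 and 3.1 show that $\Psi$ is the best rate in (II) compatible with (I), uniformly over $\mathcal P(s,d)$. In particular, the excess type II error can be made to vanish uniformly if and only if
$$
s=o\big(N^{2\beta/(2\beta+1)}\big)\qquad\text{and}\qquad s\log(ed/s)=o(N).
$$

## 4 Discussion

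For $\beta\ge1$, the two theorems cover every possible margin order $\gamma>0$. For $\beta<1$, orders $\gamma>1$ can occur. Theorem 2.1 applies to them, but we do not claim that it is sharp there. The lower bound also leaves aside $s\le\lceil\beta\rceil$.

The classifier adapts to $s$, $\gamma$ and $M_0$, but it uses $\beta$, $L$ and $\mu$. Adapting to $\beta$ without a logarithmic loss is a natural next problem. It would also be useful to find the sharp dependence on $\alpha$, and to extend Proposition 2.3 to weakly dependent features.

## Appendix A. Technical lemmas and proofs

Besides the inequalities of Hoeffding and Bernstein, we use three published results.

**(F1)** (Massart, 1990.) The empirical distribution function of $n$ i.i.d. variables satisfies $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$.

**(F2)** (Talagrand's inequality; Bousquet, 2002.) Let $U_1,\dots,U_N$ be i.i.d. Let $Y=\sup_gN^{-1}\sum_i\{g(U_i)-\mathbb Eg(U_i)\}$, where the supremum is over a separable class with $\|g\|_\infty\le B$ and $\operatorname{var}g(U_1)\le v$. With probability at least $1-e^{-x}$,
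$$
Y\le2\,\mathbb EY+C\sqrt{vx/N}+CBx/N,
$$
where $C$ is absolute.

**(F3)** (Van der Corput's estimate; Stein and Wainger, 2001, Proposition 2.1.) For real $a_1,\dots,a_k$,
$$
\Big|\int_0^1e^{\mathrm i(a_1x+\dots+a_kx^k)}dx\Big|\le C_k\big(\max_l|a_l|\big)^{-1/k}.
$$

### A.1 The threshold

**Proof of Proposition 2.1.** Condition on $\hat f$, and let $H(x)=P_0(X\succ x)$. Since $X_1$ has a density, ties in the order have probability zero. Hence $H(X)$ is uniform on $[0,1]$ under $P_0$.

If $i^*\ge1$, then $R_0(\hat\phi)=H(V^*)$ is the $i^*$-th smallest of $m_3$ independent uniform variables. By (F1), it lies within $\zeta$ of $i^*/m_3$ with probability at least $1-2e^{-\ell}=1-\delta/2$. On this event,
$$
\alpha-2\zeta-1/m_3\le R_0(\hat\phi)\le\alpha.
$$
If $i^*<1$, the same inequalities hold, because $R_0(\hat\phi)=0$ and $\alpha<\zeta+1/m_3$. ∎

**Proof of Proposition 2.2.** We may assume $R_0(\phi)\ge\alpha/2$ and $P_0(|Z|>1)\le\alpha/4$, since the claim is otherwise trivial. Then
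$$
\alpha/2\le P_0(f+Z\ge\tau)\le P_0(r\ge C_\alpha e^{\tau-1})+\alpha/4.
$$
Markov's inequality gives $C_\alpha e^\tau\le4e/\alpha$.

As $P_0$ has no atoms, there is a classifier $\bar\phi\ge\phi$ of the same form, with a threshold $\bar\tau\le\tau$, such that $R_0(\bar\phi)=\alpha$. Where $\bar\phi>\phi$, we have $f\le\tau-Z$ and so $r\le(4e/\alpha)e^{|Z|}$. Therefore
$$
R_1(\phi)-R_1(\bar\phi)=\mathbb E_0[r(\bar\phi-\phi)]\le C\{\alpha-R_0(\phi)+\Gamma(Z)\}.
$$

Since $\bar\phi$ and $\phi^*$ have equal type I errors,
$$
R_1(\bar\phi)-R_1(\phi^*)=C_\alpha\,\mathbb E_0\big[(e^f-e^{2\bar\tau})(\phi^*-\bar\phi)\big].
$$
The integrand is positive in only two cases.

- If $\phi^*=1$, $\bar\phi=0$ and $f>2\bar\tau$, then $0\le f\le\bar\tau-Z<f/2-Z$. Thus $f<-2Z$, and $f-2\bar\tau\le f-2(f+Z)\le-2Z$.
- If $\phi^*=0$, $\bar\phi=1$ and $f<2\bar\tau$, then $0>f\ge\bar\tau-Z>f/2-Z$. Thus $-f<2Z$, and $2\bar\tau-f\le2(f+Z)-f\le2Z$.

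In both cases $|f|\le2|Z|$ and $|f-2\bar\tau|\le2|Z|$. The integrand is therefore at most $e^{4|Z|}\min(2|Z|,1)\,\mathbb 1\{|f|\le2|Z|\}$, whose integral is at most $2e^4\,\Gamma(Z)$. Adding the two bounds proves the claim. ∎

### A.2 The decoupling inequality

The first lemma is a version of an observation of Audibert and Tsybakov (2007).

**Lemma A.1.** *If $\beta\ge1$ and $\mathcal P(s,d)$ is nonempty, then $\gamma\le1$.*

**Proof.** On the cube $[-1,1]^{\mathcal A}$, the function $f$ is Lipschitz and takes both signs, and the class 0 density is bounded below. Choose two balls of equal radius in the cube on which $f\ge t_0$ and $f\le-t_0$ respectively, for some $t_0>0$. For $t\le t_0$, each segment joining corresponding points of the balls meets $\{|f|\le t\}$ in a set of length at least a fixed multiple of $t$. By Fubini's theorem, $\liminf_{t\downarrow0}P_0(|f|\le t)/t>0$. Comparison with (2.1) gives $\gamma\le1$. ∎

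For the next definitions and lemma, let $\beta>1$ and $j\in\mathcal A$. Note that $\|f_j\|_\Sigma\le C$. For a dyadic interval $I$, put
$$
\nu_j(x,I)=\max_{1\le l\le k}|f_j^{(l)}(x)|\,|I|^l,\qquad\nu_j(I)=\inf_{x\in I}\nu_j(x,I).
$$
Taylor expansion of the derivatives gives
$$
\sup_{x\in I}\nu_j(x,I)\le C\{\nu_j(I)+|I|^\beta\}. \tag{A.1}
$$
The left side also bounds the oscillation of $f_j$ on $I$. Directly from the definition,
$$
\nu_j(I')\ge(|I'|/|I|)^k\,\nu_j(I)\qquad\text{for }I'\subset I. \tag{A.2}
$$
Call $I$ *steep* for coordinate $j$ if $\nu_j(I)\ge|I|^\beta$. Since $k<\beta$, dyadic subintervals of a steep interval are steep.

**Lemma A.2.** *There is a constant $\eta>0$ such that, for every steep $I$ and every $\xi\in\mathbb R$,*
$$
\big|\mathbb E_0\big(e^{\mathrm i\xi f_j(X_j)}\mid X_j\in I\big)\big|\le\{1+\xi^2\nu_j(I)^2\}^{-\eta}.
$$

**Proof.** Denote the characteristic function by $\varphi$, and put $y=|\xi|\nu_j(I)$. Suppose first that $y\ge1$. Cut $I$ into $H=\lceil y^{2/(k+\beta)}\rceil$ equal pieces, and condition on one of them.

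Replacing $f_j$ by its Taylor polynomial at the left endpoint changes the phase by at most $C|\xi|(|I|/H)^\beta\le CyH^{-\beta}$. Replacing the conditional law by the uniform law costs at most $C/H$, since $q_j$ is Lipschitz and bounded below. After the piece is rescaled to $[0,1]$, the polynomial phase has a nonconstant coefficient of modulus at least $yH^{-k}/k!$. By (F3),
$$
|\varphi(\xi)|\le C\{yH^{-\beta}+H^{-1}+(yH^{-k})^{-1/k}\}\le Cy^{-2\eta_1}
$$
for some $\eta_1>0$. Hence there is a constant $y_0\ge2$ such that $|\varphi(\xi)|\le\min(1/2,y^{-\eta_1})$ whenever $y\ge y_0$.

For $0<y<y_0$ we use Cramér's doubling argument. Every characteristic function satisfies $1-|\varphi(2\xi)|^2\le4\{1-|\varphi(\xi)|^2\}$. Choose $i$ with $y_0\le2^iy<2y_0$. Then
$$
1-|\varphi(\xi)|^2\ge\tfrac34\,4^{-i}\ge\frac{3y^2}{16y_0^2},
$$
so $|\varphi(\xi)|\le e^{-cy^2}$. The two ranges together prove the lemma. ∎

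**Proof of Proposition 2.3.** Only the coordinates in $\mathcal A$ matter. Let $\mathcal E=\{|f|\le t,\ |\epsilon|\ge u\sigma\}$.

*Step 1: a partition into boxes.* We construct a finite partition of $[-1,1]^{\mathcal A}$ into boxes $Q=\prod_jQ_j$. Each box has a scale $W_Q\ge\sigma$ and the following properties, where $K$ is a constant.

- (P1) The squared oscillations of the $f_j$ on the sides $Q_j$ sum to at most $CW_Q^2$.
- (P2) Except for $j$ in a set $T$ of at most $K$ coordinates, the side $Q_j$ is a union of bins.

If $\beta\le1$, take the products of bins, with $W_Q=\sigma$ and $T=\emptyset$.

If $\beta>1$, let $K=\lceil2/\eta\rceil$. Partition the $j$-th axis into the maximal steep dyadic intervals of length at least $h$ and the bins that are not steep. Each interval $I$ of this partition satisfies
$$
\sup_I|f_j'|\le C|I|^{\beta-1}. \tag{A.3}
$$
This is clear if $I=[-1,1]$. Otherwise $I$ or its parent is not steep, and (A.3) follows from (A.1).

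Fix a product $\prod_jI_j$ of such intervals, and put $a_j=|I_j|^\beta$. Call $j$ steep if $I_j$ is steep. Let $T$ consist of the $K$ steep coordinates with the largest $a_j$, or of all steep coordinates if there are fewer than $K$. Let $S$ contain the other steep coordinates, and put
$$
W^2=\sigma^2+\sum_{j\in S}a_j^2.
$$
A coordinate that is not steep has $a_j=b$, so $\sum_{j\notin T}a_j^2\le W^2$.

For each $j\in T$, bisect $I_j$ repeatedly, stopping at a piece $I'$ as soon as $\nu_j(I')\le W$. This terminates because $\nu_j(I')\le C|I'|$. The product is thereby divided into boxes $Q$, and we give each the scale $W_Q=W$. For $j\in T$, the side $Q_j$ is steep and
$$
2^{-k}\max_{i\in S}a_i\le\nu_j(Q_j)\le W. \tag{A.4}
$$
For the lower bound, either $Q_j=I_j$ and $\nu_j(Q_j)\ge a_j$, or the parent of $Q_j$ has $\nu_j>W$ and (A.2) applies. Property (P2) holds by construction. Property (P1) follows from (A.3) for $j\notin T$, and from (A.1), steepness and (A.4) for $j\in T$.

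*Step 2: two bounds valid for all boxes.* Put $\bar f_Q=\mathbb E_0(f\mid Q)$. The coordinates are independent given $Q$. By (P1), (P2) and Hoeffding's inequality,
$$
P_0(|f-\bar f_Q|\ge yW_Q\mid Q)\le2e^{-cy^2},\qquad P_0(|\epsilon|\ge u\sigma\mid Q)\le Ce^{-cu^2}.
$$
For the second bound, note that the coordinates in $T$ contribute at most $Kb\le K\sigma$ to $\epsilon$, and the other summands are centred given $Q$. The Cauchy-Schwarz inequality now yields
$$
P_0(\mathcal E\mid Q)\le Ce^{-cu^2}\exp\{-c\bar f_Q^{\,2}/(W_Q+t)^2\}. \tag{A.5}
$$
If $|\bar f_Q|\vee W_Q\le y$, then $P_0(|f|\le Cy\mid Q)\ge1/2$. By (2.1),
$$
\sum_{Q:\ |\bar f_Q|\vee W_Q\le y}P_0(Q)\le Cy^\gamma. \tag{A.6}
$$

*Step 3: boxes with $W_Q>2t$.* These occur only when $\beta>1$. We claim that
$$
P_0(\mathcal E\mid Q)\le Ce^{-cu^2}\big\{P_0(|f|\le t\mid Q)+(t/W_Q)^{1+1/\beta}\big\}. \tag{A.7}
$$
This is trivial for $u<2K$, so assume $u\ge2K$. Throughout this step we condition on $Q$ and write $W=W_Q$. Since $W>2\sigma$, we have $\sum_{j\in S}a_j^2\ge3W^2/4$, and in particular $|T|=K$.

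Rank the elements of $S$ so that $a_{(1)}\ge a_{(2)}\ge\cdots$. Let $S_1$ contain the odd ranks together with all coordinates that are not steep, and let $S_2$ contain the even ranks. On $\mathcal E$, the event
$$
F=\Big\{\Big|\sum_{j\in S'}\epsilon_j\Big|\ge u\sigma/4\Big\}
$$
occurs for $S'=S_1$ or for $S'=S_2$. Fix one choice of $S'$, and write $f=Y+Y'$ with $Y'=\sum_{j\in S'}f_j$. Then $Y$ is independent of $(X_j)_{j\in S'}$.

We first show that $Y$ has a smooth density. Its summands include the coordinates of $T$ and every second rank of $S$. Deal the latter cyclically into $K$ groups, and add one element of $T$ to each group. A group then contains the ranks $i_0,i_0+2K,i_0+4K,\dots$ for some $i_0\le2K$. By monotonicity, with absent terms read as zero,
$$
\sum_ia_{(i)}^2\le2K\big(a_{(1)}^2+a_{(i_0)}^2+a_{(i_0+2K)}^2+\cdots\big).
$$
Together with steepness and (A.4), this gives $\sum_j\nu_j(Q_j)^2\ge cW^2$ within each group.

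By Lemma A.2 and the inequality $\prod(1+y_j)\ge1+\sum y_j$ for $y_j\ge0$, the characteristic function of $Y$ has modulus at most
$$
(1+c\xi^2W^2)^{-K\eta}\le(1+c\xi^2W^2)^{-2}.
$$
Fourier inversion shows that $Y$ has a density whose derivative is bounded by $C/W^2$. Hence
$$
G(y)=P_0(|Y+y|\le t\mid Q)
$$
is Lipschitz with constant $Ct/W^2$.

Let $\mathcal B$ record the bins containing $X_j$ for $j\in S'$. By (A.3) and Hölder's inequality,
$$
\operatorname{var}(Y'\mid\mathcal B)\le C\sum_{j\in S'}h^2|I_j|^{2\beta-2}
=C\sum_{j\in S'}(b^2)^{1/\beta}(a_j^2)^{1-1/\beta}\le C\sigma^{2/\beta}W^{2-2/\beta}.
$$
The standard deviation of $G(Y')$ given $\mathcal B$ is therefore at most $C(t/W)(\sigma/W)^{1/\beta}\le C(t/W)^{1+1/\beta}$.

Given $\mathcal B$, the $\epsilon_j$ with $j\in S'$ are independent and centred, so $P_0(F\mid\mathcal B)\le2e^{-cu^2}$. By the Cauchy-Schwarz inequality,
$$
P_0(|f|\le t,\ F\mid\mathcal B)=\mathbb E_0\{G(Y')\mathbb 1_F\mid\mathcal B\}\le Ce^{-cu^2}\big[\mathbb E_0\{G(Y')\mid\mathcal B\}+(t/W)^{1+1/\beta}\big].
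$$
Averaging over $\mathcal B$ and adding the two choices of $S'$ proves (A.7).

*Step 4: summation.* Let $\mathcal Q_0$ contain the boxes with $W_Q\le2t$. For $i\ge1$, let $\mathcal Q_i$ contain those with $2^it<W_Q\le2^{i+1}t$.

Consider first the boxes $Q\in\mathcal Q_i$ with $|\bar f_Q|\ge i2^it$. They include all of $\mathcal Q_0$. Group them by the integer $l\ge i$ for which $l2^it\le|\bar f_Q|<(l+1)2^it$. By (A.5) and (A.6), their contribution to $P_0(\mathcal E)$ is at most
$$
Ce^{-cu^2}\sum_{i\ge0}\sum_{l\ge i}\{(l+2)2^it\}^\gamma e^{-cl^2}\le Ct^\gamma e^{-cu^2}.
$$
If $\beta\le1$, no boxes remain. If $\beta>1$, then (A.7), (A.6) and (2.1) bound the contribution of the remaining boxes by
$$
Ce^{-cu^2}\Big[t^\gamma+\sum_{i\ge1}\{(i+2)2^it\}^\gamma\,2^{-i(1+1/\beta)}\Big].
$$
Lemma A.1 gives $\gamma\le1$, so the series converges and this too is at most $Ct^\gamma e^{-cu^2}$. ∎

### A.3 The score and the screening step

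**Proof of Proposition 2.4.** For a suitable number $z$, the error equals $Z_1+Z_2+Z_3$, where
$$
Z_1=-\sum_{j\in\mathcal A\setminus\mathcal J}(f_j-\mathbb E_0f_j),\qquad Z_2=\sum_{j\in\mathcal J}(\mathbb E\hat f_j-f_j),\qquad Z_3=\sum_{j\in\mathcal J}(\hat f_j-\mathbb E\hat f_j).
$$
The integrand of $\Gamma$ is nondecreasing in $|Z|$, so $\Gamma(Z_1+Z_2+Z_3)\le\sum_i\Gamma(3Z_i)$.

*Omitted features.* Since $|f_j|\le|p_j-q_j|/\mu$, we have $\mathbb E_0Z_1^2\le C\omega^2$. The variable $g=f+Z_1$ is independent of $Z_1$ under $P_0$. Chebyshev's inequality and (2.1) give
$$
P_0(|g|\le y)\le2P_0(|f|\le y+C\omega)\le C(y+\omega)^{\gamma'}.
$$
As $|f|\le6|Z_1|$ implies $|g|\le7|Z_1|$, and $1+\gamma'\le2$,
$$
\mathbb E_0\big[|Z_1|\mathbb 1\{|f|\le6|Z_1|\}\big]\le C\,\mathbb E_0\big[|Z_1|(|Z_1|+\omega)^{\gamma'}\big]\le C\omega^{1+\gamma'}.
$$
The summands of $Z_1$ are independent, centred and bounded by a constant, so $\mathbb E_0e^{\pm12Z_1}\le e^{C\omega^2}$. Hence
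$$
\mathbb E_0\big[e^{12|Z_1|}\mathbb 1\{|Z_1|>1/3\}\big]\le3\,\mathbb E_0\{\cosh(12Z_1)-1\}\le C\omega^2.
$$
Thus $\Gamma(3Z_1)\le C\omega^{1+\gamma'}$.

*Bias.* For $j\notin\mathcal A$, the estimates $\hat p_j$ and $\hat q_j$ have the same law, so $\mathbb E\hat f_j=0$. Now let $j\in\mathcal A$. For all real $y$ and all $v\in[\mu,L]$,
$$
\big|\log[y]-\log v-(y-v)/v\big|\le C(y-v)^2.
$$
This is Taylor's theorem when $y\in[\mu/2,2L]$. Otherwise $|y-v|\ge\mu/2$ and the left side is at most $C|y-v|$.

By (2.2) and (2.3), the pointwise mean squared errors of $\tilde p_j$ and $\tilde q_j$ are at most $Cb^2$. Therefore
$$
\|\mathbb E\hat f_j-f_j-g_j\|_\infty\le Cb^2,\qquad\text{where}\quad g_j=\frac{\Pi p_j-p_j}{p_j}-\frac{\Pi q_j-q_j}{q_j}.
$$
We have $\|g_j\|_\infty\le Cb$. On each bin $B$, orthogonality and (2.3) give
$$
\Big|\int_Bg_jq_j\Big|=\Big|\int_B(\Pi p_j-p_j)\Big(\frac{q_j}{p_j}-\Pi\frac{q_j}{p_j}\Big)\Big|\le Chb^2.
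$$
So the $q_j$-weighted mean of $g_j$ on each bin is at most $Cb^2$ in absolute value. Subtracting these means and dividing by a constant produces a function $\epsilon$ as in Proposition 2.3, with
$$
|Z_2|\le C(|\epsilon|+sb^2)\le C(|\epsilon|+\sigma).
$$

Put $z_i=C_1(i+1)\sigma$ for a large constant $C_1$. On $\{i\sigma\le|\epsilon|<(i+1)\sigma\}$ we have $3|Z_2|\le z_i$. Apply Proposition 2.3 to the first part of $\Gamma$. For the second part, use Hoeffding's inequality and $\mathbb 1\{z_i>1\}\le z_i^{1+\gamma}$. Since $\sigma\le1$,
$$
\Gamma(3Z_2)\le C\sum_{i\ge0}z_i^{1+\gamma}e^{4z_i-ci^2}\le C\sigma^{1+\gamma}.
$$

*Stochastic error.* Fix $x$, and put $\xi_j=\tilde p_j(x_j)-\Pi p_j(x_j)$. Bernstein's inequality gives $\mathbb P(|\xi_j|\ge y)\le2e^{-cNhy^2}$ for $0\le y\le1$. Moreover,
$$
\big|\log\hat p_j(x_j)-\log[\Pi p_j(x_j)]\big|\le C\min(|\xi_j|,1).
$$
After centring, $\log\hat p_j(x_j)$ is thus sub-Gaussian with variance proxy $C/(Nh)$. The same holds for $\log\hat q_j(x_j)$. These variables are independent across features and classes. By (2.2), $Z_3(x)$ is sub-Gaussian with variance proxy $C\sigma^2/\ell$. For $C_1$ large and $i\ge1$, using $\ell\ge1$,
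$$
\mathbb P\{3|Z_3(x)|\ge C_1i\sigma\}\le2e^{-\ell i^2}\le2e^{1-\ell-i^2}.
$$
By (2.1), the region $\{3|Z_3|<C_1\sigma\}$ contributes at most $C\sigma^{1+\gamma}$ to $\Gamma(3Z_3)$. By Fubini's theorem and (2.1), the contribution of its complement has expectation at most
$$
Ce^{-\ell}\sum_{i\ge1}z_i^{1+\gamma}e^{4z_i-i^2}\le Ce^{-\ell}\sigma^{1+\gamma}.
$$
Markov's inequality gives $\Gamma(3Z_3)\le C\sigma^{1+\gamma}$ with probability at least $1-e^{-\ell}=1-\delta/4$. ∎

**Proof of Proposition 2.5.** Up to (A.9), the constants depend only on $\beta$ and $L$. Fix $j$ and $x>0$. Put $\xi=\tilde p_j-\Pi p_j$ and $v=\operatorname{sign}(\xi)\min(|\xi|,2L)$. Then
$$
|\hat p_j-[\Pi p_j]|\le|v|,\qquad\|v\|_2^2\le\langle v,\xi\rangle.
$$
Let $u=C_0(b^2+x/N)^{1/2}$ and
$$
Y=\sup\{\langle w,\xi\rangle:\|w\|_2\le u,\ \|w\|_\infty\le2L\}.
$$
Here $\langle w,\xi\rangle$ is the centred empirical mean of $\Pi w$. The function $\Pi w$ is bounded by $C$ and has variance at most $Lu^2$. Also $\mathbb EY\le u\,\mathbb E\|\xi\|_2\le Cub$. By (F2), if $C_0$ is large, then $Y\le u^2$ with probability at least $1-e^{-x}$. On this event $\|v\|_2\le u$, since otherwise $w=uv/\|v\|_2$ would give $Y>u^2$.

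Put $\Delta_j=\|p_j-q_j\|_2$ and $E_j=|\hat\Delta_j-\Delta_j|$. Apply the preceding bound to both classes. Using (2.3) for $j\in\mathcal A$, and $\Pi p_j=\Pi q_j$ for $j\notin\mathcal A$, we obtain
$$
\mathbb P\{E_j>C(b^2+x/N)^{1/2}\}\le2e^{-x}. \tag{A.8}
$$
The $E_j$ are independent. Let $E_{(i)}$ be the $i$-th largest, and take $x_i=\ell+\log(4ed/i)$. Then
$$
\mathbb P\{E_{(i)}>C(b^2+x_i/N)^{1/2}\}\le\binom di(2e^{-x_i})^i\le(e^{-\ell}/2)^i.
$$
Recall that $\ell/N\le Cb^2$. If $\kappa_0$ is large, it follows that with probability at least $1-e^{-\ell}$,
$$
E_{(i)}<\lambda_i/2\qquad\text{for all }i. \tag{A.9}
$$
We work on this event.

Suppose that $\hat s>2s$. Then at least $i=\lceil\hat s/2\rceil$ selected features lie outside $\mathcal A$, and each has $E_j=\hat\Delta_j\ge\lambda_{\hat s}\ge\lambda_i/2$. This contradicts (A.9), so $\hat s\le2s$.

Let $\mathcal M=\mathcal A\setminus\widehat{\mathcal A}$. The $i$-th largest $\hat\Delta_j$ within $\mathcal M$ is at most $\hat\Delta_{(\hat s+i)}<\lambda_{\hat s+i}\le\lambda_i$. In particular, every $j\in\mathcal M$ has $\Delta_j<2\lambda_1$, so $|\mathcal M|\le s_0$. Finally,
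$$
\sum_{j\in\mathcal M}\Delta_j^2\le2\sum_{j\in\mathcal M}(\hat\Delta_j^2+E_j^2)\le3\sum_{i\le s_0}\lambda_i^2.
$$
The claim follows from $\sum_{i\le s_0}\log(ed/i)\le2s_0\log(ed/s_0)$. ∎

**Proof of Theorem 2.1.** Proposition 2.1 gives (I). For a large enough constant, (II) is trivial if $i^*<1$, if $\ell>N$, if $\sigma>1$, or if the bound on the omitted features in Proposition 2.5 exceeds one.

In the remaining case, condition on $\mathcal S^1_1$ and $\mathcal S^0_1$. On the event of Proposition 2.5, apply Proposition 2.4 with $\mathcal J=\widehat{\mathcal A}$. Then apply Proposition 2.2 with $Z=\hat f-f-z$, and bound $\alpha-R_0(\hat\phi)$ by Proposition 2.1. Since $b^2\le\rho$, this proves (II). The failure probabilities sum to at most $\delta$. The last assertion holds because $x\log(ed/x)$ is increasing on $(0,d]$. ∎

## Appendix B. Proof of the lower bound

We bound the three components of $\Psi$ separately, which suffices because their sum is comparable to their maximum. Let $a\in(0,1/2]$ be a small constant. Since $\mu<1/2<L$, it can be chosen so that all the densities below satisfy Assumption 1.

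### B.1 The term $m^{-1/2}$

Let all features except the first be uniform in both classes. Take $p_1(x)=(1+ax)/2$ and $q_1(x)=(1+vx)/2$, where $v$ is either $0$ or $v_1=a/(2\sqrt m)$. The ratio $p_1/q_1$ has derivative at least $a/4$, so Assumption 2 holds for large $M_0$.

The oracle is $\mathbb 1\{x_1\ge t_v\}$, with $t_0=1-2\alpha$. Under $v_1$, the set $\{x_1\ge t_0\}$ has $P_0$-probability $\alpha+v_1\alpha(1-\alpha)$. Since $q_1\le1$ and $p_1\ge1/4$, the oracle type II error under $v_1$ exceeds that under $v=0$ by at least $v_1\alpha(1-\alpha)/4$.

The law $P_1$ is the same in both cases. Hence any classifier with $R_0\le\alpha$ under $v_1$ has excess type II error at least $c/\sqrt m$ under $v=0$. The two sample laws have Kullback-Leibler divergence at most $mv_1^2\le1/16$, so their total variation distance is below $1/2$. Thus either $R_0(\tilde\phi)>\alpha$ with probability at least $1/4$ under $v_1$, or the excess error is at least $c/\sqrt m$ with probability at least $1/4$ under $v=0$.

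### B.2 A block of features that fixes the margin

Let $\mathsf U$ be the uniform law on $[-1,1]^d$. Put $J=1$ if $\gamma=1$, and $J=\lceil\beta\rceil$ if $\gamma<1$. Define
$$
g(x)=a\operatorname{sign}(x-x_0)|x-x_0|^{J/\gamma},\qquad G=\sum_{j\le J}g(x_j).
$$
By continuity, we can choose $x_0\in(-1,1)$ so that $\mathsf U(G\ge0)=\alpha$. We have $\|g\|_\Sigma\le Ca$, because either $g$ is linear or $J/\gamma>\beta$. For $j\le J$, take $q_j=1/2$ and $p_j\propto e^g$.

Under $\mathsf U$, each $g(X_j)$ has density proportional to $|y|^{\gamma/J-1}$ on an interval with zero in its interior. For $v,v'>0$ with $v+v'<1$, the convolution of $|y|^{v-1}$ and $|y|^{v'-1}$ is a finite multiple of $|y|^{v+v'-1}$. The density of $G$ is therefore at most $C|y|^{\gamma-1}$. Restricting the convolution to summands of one sign shows that it is at least $c|y|^{\gamma-1}$ on some interval $[-y_0,y_0]$. Both statements are immediate when $J=1$. Thus, for intervals $I$,
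$$
\mathsf U(G\in I)\le C|I|^\gamma,\qquad\text{and}\qquad\mathsf U(G\in I)\ge c|I|y^{\gamma-1}\ \text{ if }I\subset[-y,y],\ y\le y_0. \tag{B.1}
$$

### B.3 Perturbing the other features

Put $s'=s-J$, so that $s'\ge s/(J+1)$. Let $\varepsilon>0$ be below a sufficiently small constant. Consider families $w=(w_j)_{j>J}$ with at most $s'$ nonzero members and with
$$
\int w_j=0,\qquad\|w_j\|_\Sigma\le a,\qquad\sum_j\|w_j\|_\infty^2\le\varepsilon^2. \tag{B.2}
$$
If $n\le m$, set $p_j=(1+w_j)/2$ and $q_j=1/2$ for $j>J$. If $n>m$, exchange these two choices. Then
$$
f=G+Z_w-\tau_w,\qquad Z_w=\pm\sum_{j>J}\log(1+w_j),
$$
where $\tau_w$ differs from $\log C_\alpha$ by a fixed normalizing constant.

Under both $\mathsf U$ and $P_0$, the variable $Z_w$ has mean $O(\varepsilon^2)$, is sub-Gaussian with variance proxy $C\varepsilon^2$, and is independent of $G$. The law of $G$ is the same under the two measures. Since $P_0(G+Z_w\ge\tau_w)=\alpha=\mathsf U(G\ge0)$, (B.1) gives
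$$
c(|\tau_w|\wedge y_0)^\gamma\le|\mathsf U(G\ge\tau_w)-\alpha|\le C\,\mathbb E_0|Z_w|^\gamma\le C\varepsilon^\gamma.
$$
Hence $|\tau_w|\le C\varepsilon$ and $c\le C_\alpha\le C$. Independence and (B.1) also give $P_0(|f|\le t)\le Ct^\gamma$. Moreover, $|r-C_\alpha|\le t\le C_\alpha/2$ implies $|f|\le2t/C_\alpha$. So all these pairs belong to $\mathcal P(s,d)$ when $M_0$ is large.

Define
$$
\mathcal L_w(\phi)=\int|r-C_\alpha|\,|\phi-\phi^*|\,dP_0=R_1(\phi)-R_1(\phi^*)+C_\alpha\{R_0(\phi)-\alpha\}.
$$
This is at most the excess type II error whenever $R_0(\phi)\le\alpha$.

**Lemma B.1.** *Fix $c_1>0$. There is $c_2>0$ such that the following holds for all sufficiently small $\varepsilon$. If $w,w'$ satisfy (B.2) and $\sum_j\|w_j-w_j'\|_2^2\ge c_1\varepsilon^2$, then every $\phi$ satisfies*
$$
\mathcal L_w(\phi)+\mathcal L_{w'}(\phi)\ge2c_2\varepsilon^{1+\gamma}.
$$

**Proof.** Under $\mathsf U$, the variable $w_j-w_j'$ is centred. Its covariance with $\log(1+w_j)-\log(1+w_j')$ is at least two thirds of its variance. By the Cauchy-Schwarz inequality and independence, the variable
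$$
Y=(Z_w-\tau_w)-(Z_{w'}-\tau_{w'})
$$
has variance at least $c\varepsilon^2$. Its fourth moment is at most $C\varepsilon^4$. The inequalities of Paley-Zygmund and Chebyshev then show that, for suitable constants, the event
$$
\{|Y|\ge c\varepsilon,\ |Z_w|\vee|Z_{w'}|\le C\varepsilon\}
$$
has $\mathsf U$-probability at least $c$. It depends only on the coordinates $j>J$.

On this event, suppose that $G$ falls in the middle third of the interval between $\tau_w-Z_w$ and $\tau_{w'}-Z_{w'}$. By (B.1), this has conditional probability at least $c\varepsilon^\gamma$. The two oracles then disagree, and in both models $|r-C_\alpha|\ge c\varepsilon$ and $dP_0/d\mathsf U\ge1/2$. Integrating over this set proves the lemma. ∎

### B.4 The remaining two terms

Let $\mathcal W$ be a finite set of families satisfying (B.2), pairwise separated as in Lemma B.1. The events $\{\mathcal L_w(\tilde\phi)<c_2\varepsilon^{1+\gamma}\}$, $w\in\mathcal W$, are disjoint. Each sample law has Kullback-Leibler divergence at most $(n\wedge m)\varepsilon^2\le5N\varepsilon^2$ from the law with $w=0$. Fano's inequality gives
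$$
\max_{w\in\mathcal W}\mathbb P_w\{\mathcal L_w(\tilde\phi)\ge c_2\varepsilon^{1+\gamma}\}\ge1-\frac{5N\varepsilon^2+\log2}{\log|\mathcal W|}\ge\frac14,
$$
provided that
$$
|\mathcal W|\ge4\qquad\text{and}\qquad20N\varepsilon^2\le\log|\mathcal W|. \tag{B.3}
$$
We use two such sets. In both, $c_3$ is a small constant.

*Unknown shapes.* Let $H=\lceil16N^{1/(2\beta+1)}\rceil$ and $\varepsilon^2=c_3\min\{1,s'N^{-2\beta/(2\beta+1)}\}$. Fix a smooth odd function $\psi$ supported in $(-1,1)$ with $\|\psi\|_\infty=1$. For $J<j\le s$, take
$$
w_j(x)=\frac\varepsilon{\sqrt{s'}}\sum_{i=1}^H\theta_{ji}\,\psi\{H(x+1)-2i+1\},\qquad\theta\in\{0,1\}^{s'H},
$$
and take $w_j=0$ for $j>s$. Then $\|w_j\|_\Sigma\le C\sqrt{c_3}$, so (B.2) holds. The Varshamov-Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{s'H/8}$ vectors $\theta$ at pairwise Hamming distance at least $s'H/8$. These give the required separation, with $c_1=\|\psi\|_2^2/8$, and they satisfy (B.3).

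*Unknown support.* We may assume that $d/s$ exceeds a large constant. Otherwise $s\log(ed/s)/N\le CsN^{-2\beta/(2\beta+1)}$, and the previous set suffices. Let $\varepsilon^2=c_3\min\{1,s'\log(d/s)/N\}$ and
$$
w_j(x)=\theta_j\,\varepsilon x/\sqrt{s'},
$$
where $\theta\in\{0,1\}^{d-J}$ has exactly $s'$ ones. When $d-J\ge4s'$, there is a set of such vectors at pairwise Hamming distance above $s'/2$ whose log-cardinality is at least $0.2\,s'\log\{(d-J)/s'\}$ (Massart, 2007, Lemma 4.10). Since $(d-J)/s'\ge d/s$, conditions (B.2) and (B.3) and the separation all hold.

Together with Section B.1, these two sets prove Theorem 3.1. ∎

## Appendix C. About the conditions of Zhao et al. (2016)

**Smoothness.** Their Hölder condition bounds the Taylor remainder by $L|x-y|^\beta$. The Taylor polynomials at $x$ and $y$ then differ by at most $2L|x-y|^\beta$ between these points. Comparing leading coefficients gives $|g^{(k)}(x)-g^{(k)}(y)|\le C|x-y|^{\beta-k}$. Densities in their class are uniformly bounded, and they assume bounded derivatives on $\mathcal A$. Their Naive Bayes models therefore satisfy Assumption 1 after $L$ is enlarged.

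**Bounded sparsity.** Under condition (b) of Section 1.2, each $j\in\mathcal A$ has a set $B$ with $\int_Bp_j\ge\int_Bq_j+D$. Hence $\sup p_j/q_j\ge1+D$, and $\|r\|_\infty\ge(1+D)^{|\mathcal A|}$. A bound $\|r\|_\infty\le\bar C$ thus gives $|\mathcal A|\le\log\bar C/\log(1+D)$.

**Their screening rule.** Step 1.1 may be replaced by their Kolmogorov screening. Under (b), it recovers $\mathcal A$ with probability at least $1-\delta/4$ when $N\ge8D^{-2}\log(16d/\delta)$ (Proposition 2.5 of the arXiv version). Our Propositions 2.1, 2.2 and 2.4 then give (I) and (II) without the third term. Their sample size conditions imply $\ell\le C\log N$, so the dependence on $\delta$ never makes this bound worse than (1.1).

**Independence.** Their proof uses the Naive Bayes model only through the identity $r=\prod_jp_j/q_j$. Suppose that only this identity is assumed, and that their screening rule is used. Propositions 2.1 and 2.2 do not use independence of the features. In the proof of Proposition 2.4, we have $Z_1=0$ and $|Z_2|\le Csb$. By the triangle inequality, $Z_3(x)$ is sub-Gaussian with variance proxy $Cs^2/(Nh)$. Hence (II) holds without its third term and with $s^2$ in place of $s$, which still improves on (1.1).
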